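# Lower Bounds for Bayesian Algorithms in Adversarial Online Learning: from Lipschitz to One-sided Lipschitz Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Terenin and Negrea propose building online learning algorithms by running Thompson sampling with a strong equalizing adversary, or its Gaussian limit, as the prior. We give a one-dimensional game in which this recipe fails for every strong adversary. The game is the repeated all-pay auction, which we solve exactly: IID uniform bids are maximin, and the minimax regret is asymptotically $\sqrt{\pi T/8}$. Thompson sampling with this prior, its Gaussian limit, or any other equalizing adversary has regret $\Omega(T)$. Yet changing the maximin prior in its last round alone makes Thompson sampling exactly minimax. Some dependence across time is necessary, since every perturbed or regularized leader with a data-independent schedule has regret $\Omega(\sqrt{T\log T})$. Finally, we show that Terenin and Negrea's rate $\beta\sqrt{Td\log(1+\sqrt d\lambda/\beta)}$ is, for all $d,\beta,\lambda$, the minimax rate of the larger class of one-sided Lipschitz rewards, which may jump.

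## 1 Introduction

In online learning with full feedback, a learner repeatedly picks an action from a set $X$, and an adversary picks a reward function from a class $Y$. After $T$ rounds, the learner's total is compared with that of the best fixed action (Cesa-Bianchi and Lugosi, 2006). When $X$ is a continuum, a good adversary is often easier to find than a good learner.

Terenin and Negrea (2025) propose a way to turn the former into the latter. One starts from a *strong* adversary, which gives all actions the same expected reward and forces regret of the minimax order. One then runs Thompson sampling with this adversary, or its Gaussian limit, as the prior over future rewards. The proposal is modeled on the three-expert game of Gravin et al. (2016), where Thompson sampling with a maximin adversary is exactly optimal. For $\beta$-bounded $\lambda$-Lipschitz rewards on $[0,1]^d$, it leads to a Matérn-1/2 prior and regret of order

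$$
\beta\sqrt{Td\log(1+L)},\qquad L=\sqrt d\,\lambda/\beta. \tag{1}
$$

One motivation for this approach is learning in games with continuous strategies. In auctions, however, rewards are Lipschitz from one side only: raising a bid slightly costs little, while lowering it slightly can lose the prize. This suggests the following question.

> *How far beyond Lipschitz rewards does the rate (1) extend, and does the recipe that produced it extend as far?*

We find that the rate extends to one-sided Lipschitz rewards, and the recipe does not. Specifically, we:

1. Solve the all-pay game on $[0,1]$ exactly at every horizon. The optimal learner is Thompson sampling with a prior that differs from an IID maximin adversary only in the last round.
2. Prove that Thompson sampling has linear regret in this game for every equalizing adversary, with arbitrary dependence across time. This includes the maximin adversary above. The same holds for every fixed Matérn-1/2 prior.
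3. Prove an $\Omega(\sqrt{Td\log(T/d)})$ lower bound for every prior that is independent across time, however it is tuned. The bound covers arbitrary perturbations and regularizers, and is tight for $T\ge d^2$.
4. Show that (1) is the minimax rate for one-sided Lipschitz rewards, up to universal constants. It is attained by playing the coordinatewise supremum of the near-maximizers of a Gaussian posterior sample.

Exact solutions by random playout go back to Cover (1966). They are known for several finite games (Abernethy et al., 2008; Luo and Schapire, 2014), and Rakhlin et al. (2012) develop the method in general. Our solution uses the same equalizing argument, with a continuum of actions and discontinuous rewards. Playing a near-optimal action of a posterior sample also appears, for a different purpose, in satisficing Thompson sampling (Russo and Van Roy, 2022).

One-sided Lipschitz rewards were studied by Cesa-Bianchi et al. (2017). The closest work to our upper bound is Han et al. (2020), who observe that the top of an interval of bids nearly dominates the whole interval. They combine this with chaining to obtain $O(\sqrt T\log T)$ regret against Lipschitz bidding policies. We use their observation together with an inequality of Ota (2026) on near-maximizers of Gaussian processes, a precursor of which appears in Ding et al. (2015).

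We are not aware of an earlier exact solution of the all-pay game, or of earlier lower bounds like items 2 and 3 for these rewards. Item 3 can be compared with the near-optimality of mirror descent for centrally symmetric linear games (Srebro et al., 2011). Our reward classes are not symmetric.

## 2 Adversarial Online Learning with One-sided Lipschitz Rewards

Write $y_{s:t}=\sum_{\tau=s}^t y_\tau$ and $\langle y,p\rangle=\int y\,dp$. A strategy $p$ maps the past rewards measurably to a distribution $p_t$ on $X$, from which $x_t$ is drawn with fresh randomness. Its regret on a reward sequence $y$ is

$$
R(p,y)=\sup_{x\in X}y_{1:T}(x)-\sum_{t=1}^T\langle y_t,p_t\rangle .
$$

The minimax regret is $V_T(Y)=\inf_p\sup_{y\in Y^T}R(p,y)$. A bound that holds for every sequence also holds in expectation against adaptive adversaries. Throughout, $c$ and $C$ denote positive universal constants.

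**Definition 1 (Reward classes).** On $X=[0,1]^d$, let $Y^+_{\beta,\lambda}$ consist of the upper semicontinuous functions with $\|y\|_\infty\le\beta$ and

$$
y(x')\ge y(x)-\lambda\|x'-x\|_2\qquad\text{whenever }x'\ge x\text{ coordinatewise}.
$$

On $X=[0,1]$, the *all-pay class* $Y_{\rm AP}\subset Y^+_{1,1}$ consists of the functions $F(x)-x$, where $F$ is the distribution function of a probability measure on $[0,1]$.

Both classes are convex, and $Y^+_{\beta,\lambda}$ contains all $\beta$-bounded $\lambda$-Lipschitz functions. The members of $Y_{\rm AP}$ are the mixtures of

$$
a_v(x)=\mathbf 1\{x\ge v\}-x,\qquad v\in[0,1].
$$

This is the payoff of a bidder who always pays the bid $x$, and wins a unit prize if it meets the competing bid $v$.

The usual approach to such rewards is to run a finite-expert algorithm on a grid, as in the perturbed-leader auctions of Blum and Hartline (2005). On $Y^+_{1,1}$, rounding up to a grid of mesh $T^{-1/2}$ costs $O(\sqrt{Td})$ in total, so exponential weights on the grid has regret $O(\sqrt{Td\log T})$. Part of the appeal of (1) is that it has no factor $\sqrt{\log T}$.

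**Definition 2 (Thompson sampling).** A *prior* specifies, for every history of rewards, the conditional law of the next reward $\gamma_t$. In round $t$, *Thompson sampling* continues the observed history by sampling $\gamma_t,\dots,\gamma_T$ from these laws, and plays a maximizer of $y_{1:t-1}+\gamma_{t:T}$.

A prior is *equalizing* if each conditional mean is constant in $x$. It is a *strong adversary* if it is equalizing, is supported on $Y$, and forces expected regret of order $V_T(Y)$.

These notions follow Terenin and Negrea. We impose the conditions at every history because the observed rewards may have prior probability zero, in which case an almost-sure condition would not constrain the algorithm. Our lower bounds hold for every tie-breaking rule.

## 3 Thompson Sampling with One-sided Lipschitz Rewards

We first solve the all-pay game, so that we can test the recipe on an adversary that is exactly optimal. We then enlarge the family of priors, and finally modify the algorithm.

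### 3.1 An Exact Solution of the All-pay Game

Let $q^{\rm unif}$ be the prior $\gamma_t=a_{v_t}$ with $v_1,\dots,v_T$ IID uniform. This is the equilibrium bid distribution of the one-shot two-player auction (Baye et al., 1996). It is equalizing with mean zero, and its covariance is that of the Brownian bridge.

For a bounded upper semicontinuous $g$ and $u\in[0,1)$, define the *highest near-maximizer*

$$
\xi(g,u)=\max\{x\in[0,1]:g(x)\ge\max g-u\}.
$$

Let $q^{\rm last}$ agree with $q^{\rm unif}$ in rounds $1,\dots,T-1$. In round $T$, after a history with sum $f$, it bids $v_T=\xi(f-\mathrm{id},U)$. Here $\mathrm{id}(x)=x$, and $U$ is an independent uniform variable on $[0,1)$.

**Theorem 3.** *The adversary $q^{\rm unif}$ is maximin, and*

$$
V_T(Y_{\rm AP})=\mathbb E\max_{x\in[0,1]}\big(\#\{t:v_t\le x\}-Tx\big)=\frac12\sum_{j=1}^T\frac{T!}{(T-j)!\,T^j}=\sqrt{\frac{\pi T}{8}}-\frac16+o(1),
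$$

*where the $v_t$ are IID uniform. Thompson sampling with prior $q^{\rm last}$ has regret at most $V_T(Y_{\rm AP})$ on every sequence in $Y_{\rm AP}$.*

The minimax regret is thus $T$ times the mean of the one-sided Kolmogorov–Smirnov statistic. Proofs are deferred to the appendices. The key identity is that adding a unit step at $v$ raises $\max g$ by exactly the probability that $\xi(g,U)\ge v$. Bidding $\xi(g,U)$ therefore makes the adversary indifferent among all competing bids.

### 3.2 Linear Regret for Every Strong Adversary

The priors $q^{\rm unif}$ and $q^{\rm last}$ differ by a single bounded term, in a perturbation of size $\sqrt T$. One might expect them to give similar algorithms. The next result shows that they do not.

**Theorem 4.** *Let $X=[0,1]$ and $\sigma\ge1$. There is a fixed sequence of continuous rewards in $Y_{\rm AP}$ on which Thompson sampling has regret at least*

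$$
\frac14\left\lfloor\frac{T}{(80\sigma)^2}\right\rfloor
$$

*for each of the following priors:*

*(a) any equalizing prior supported on $Y^+_{\sigma,\sigma}$, with arbitrary dependence across time;*

*(b) any IID centered Gaussian process with continuous paths and $\mathbb E(\gamma_t(x)-\gamma_t(x'))^2\le\sigma^2|x-x'|$.*

With $\sigma=1$, part (a) covers every strong adversary for the all-pay game, and part (b) covers the Brownian bridge. A Matérn-1/2 prior with variance $s^2$ and length scale $\kappa$ falls under (b) with $\sigma^2=\max(1,2s^2/\kappa)$.

The adversary first bids zero for most of the game, which makes the cumulative reward steeply decreasing. It then raises its bid by about $1/(2T)$ in each round. An equalizing prior rarely samples enough future bids to offset the slope, so the learner keeps being narrowly outbid.

The example also fits the continuous framework of Terenin and Negrea. The convex class $Y_{\rm AP}\cap C[0,1]$ has a strong adversary: pick one of the $T$ intervals $[(i-1)/T,i/T]$ at random, and let $F$ be uniform on it. At grid points its rewards have the same law as under $q^{\rm unif}$. Rounding the best bid up to the grid costs at most $1$, so it forces regret at least $V_T(Y_{\rm AP})-1$.

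This answers negatively their question of whether strong adversaries yield minimax-rate Thompson sampling. It does not contradict their theorems, whose kernel condition requires a two-sided modulus of continuity.

### 3.3 A Lower Bound for All Priors Independent across Time

Theorem 4 leaves room for priors that are very rough, or that are rescaled with $T$. We treat all such priors at once when they are independent across time, using the following notion from Abernethy et al. (2014).

**Definition 5.** A strategy is *gradient-based* if $p_t=P_t(y_{1:t-1})$ and there are functions $\Phi_t:C(X)\to\mathbb R$ such that

$$
\Phi_t(g)\ge\Phi_t(f)+\langle g-f,P_t(f)\rangle\qquad\text{for all }f,g\in C(X). \tag{2}
$$

Following the leader with a data-independent perturbation $\zeta_t$ is gradient-based, with $\Phi_t(f)=\mathbb E[\max(f+\zeta_t)-\max\zeta_t]$. This requires only that the maxima exist, and it includes Thompson sampling with any prior independent across time. Following the leader with regularizer $\Gamma_t$ is also gradient-based, with $\Phi_t(f)=\max_p(\langle f,p\rangle-\Gamma_t(p))$. The dependence on $t$ and $T$ is unrestricted.

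**Theorem 6.** *Let $X=[0,1]^d$ and $T\ge Cd$. Every gradient-based strategy has regret at least*

$$
c\sqrt{Td\log(T/d)}
$$

*on some sequence of continuous rewards in $Y^+_{1,1}$. For $d=1$, these rewards lie in $Y_{\rm AP}$.*

For $T\ge d^2$, no such strategy improves on exponential weights over a grid by more than a constant factor. In particular, $q^{\rm last}$ cannot be replaced by a prior independent across time.

The proof considers cumulative rewards shaped like a peak with a rounded cap of height $b$. If the learner usually plays inside the cap for some steepness of the peak, the adversary slides the peak sideways and gains order $1/b$ per round. Otherwise, the adversary gains order $b$ each time it doubles the steepness. The regret is therefore at least of order $\min\{T/b,\ b\log(T/b)\}$.

### 3.4 Adversarial Guarantees via Near-maximizers

Theorem 3 suggests a repair: the learner should play an action lying above all near-maximizers of its sample. This works in any dimension and with Gaussian priors. To avoid questions of measurability, we work with the set $X_0$ of rational points of the cube.

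**Definition 7.** *Rounded-up Thompson sampling* draws $G=y_{1:t-1}+\gamma_{t:T}$ and plays the coordinatewise supremum of

$$
A_t=\{x\in X_0:G(x)\ge\sup\nolimits_{X_0}G-2\beta\}.
$$

**Proposition 8.** *Let $L=\sqrt d\lambda/\beta$. Let $\gamma$ be a centered Gaussian process on $X_0$ with $W=\mathbb E\sup\gamma<\infty$ and*

$$
\rho(x,x')^2:=\mathbb E(\gamma(x)-\gamma(x'))^2\ge\min\{2,\ L\|x-x'\|_\infty\}. \tag{3}
$$

*If the $\gamma_t$ are IID copies of $6\beta\gamma$, then rounded-up Thompson sampling has regret at most $12\beta W\sqrt T$ on $Y^+_{\beta,\lambda}$.*

The cost of rounding up is controlled by the squared $\rho$-diameter of $A_t$, which Ota's inequality bounds in expectation. This takes the place of the Hessian bound of Terenin and Negrea.

## 4 Examples

### 4.1 First-price Auctions and Posted Prices

Let $Y_{\rm FP}\subset Y^+_{1,1}$ consist of the functions $(1-x)F(x)$, with $F$ a distribution function on $[0,1]$. This is the payoff of a first-price bidder with unit value. It is also the revenue from posting the price $1-x$ against a demand curve.

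**Corollary 9.** *On $Y_{\rm FP}$, rounded-up Thompson sampling with a Brownian prior has regret at most $10\sqrt T$. For $T\ge C$, every gradient-based strategy has worst-case regret at least $c\sqrt{T\log T}$.*

### 4.2 Experts in $[0,1]^d$ with a One-sided Lipschitz Adversary

The Matérn-1/2 kernel $2e^{-L\|x-x'\|_2}$ satisfies (3). The expected supremum estimate of Terenin and Negrea gives $W=O\big(\sqrt{d\log(1+\sqrt dL)}\big)$ for this kernel. Their family of priors therefore attains (1) after rounding up, whenever $d$ is bounded or $\lambda\ge\beta$. A dyadic version of the prior covers the remaining cases.

**Theorem 10.** *For all $d\ge1$ and $\beta,\lambda>0$,*

$$
c\,\beta\sqrt{Td\log\Big(1+\sqrt d\,\frac\lambda\beta\Big)}\le V_T(Y^+_{\beta,\lambda})\le C\beta\sqrt{Td\log\Big(1+\sqrt d\,\frac\lambda\beta\Big)}.
$$

*The upper bound holds for every $T$, and is attained by rounded-up Thompson sampling with a Gaussian prior. The lower bound holds for all sufficiently large $T$, depending on $d$ and $L$.*

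Terenin and Negrea expected (1) to be minimax for two-sided Lipschitz rewards. Our proof confirms this for $L\ge20$, but it fails as $L\to0$. After subtracting a constant, a $\lambda$-Lipschitz function is bounded by $\sqrt d\lambda=\beta L$. Applying the upper bound with this value in place of $\beta$ gives $O(\beta L\sqrt{Td})$, while (1) has order $\beta\sqrt{LTd}$. For the one-sided class, (1) is sharp in every regime.

## 5 Discussion

We have shown that the rate of Terenin and Negrea holds for a larger class of rewards than their recipe can handle. In the all-pay game, every strong adversary is a poor prior, and every prior independent across time loses an unbounded factor. Thompson sampling can nevertheless be exactly optimal there, with a prior that fails to be equalizing in a single round.

Our examples rely on the asymmetry of the reward class, and say nothing about symmetric classes. Theorem 6 does not cover potentials chosen from the data, such as those with adaptive learning rates. We do not know whether adapting a single learning rate can remove the factor $\sqrt{\log T}$.

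## Appendix A. Regret of Thompson Sampling in the All-pay Game

We begin with the two properties of the highest near-maximizer that the exact solution needs.

**Lemma 11.** *Let $g$ be bounded and upper semicontinuous on $[0,1]$.*

*(i) For $u\in[0,1)$, the point $\xi=\xi(g,u)$ is the unique maximizer of $g+\mathbf 1_{[\xi,1]}$.*

*(ii) For $v\in[0,1]$ and $U$ uniform, $\max(g+\mathbf 1_{[v,1]})=\max g+\mathbb P(\xi(g,U)\ge v)$.*

*Proof.* Let $M=\max g$. The set defining $\xi$ is nonempty and closed, so $g(\xi)\ge M-u$. For $x<\xi$, we have $g(x)\le M<g(\xi)+1$. For $x>\xi$, we have $g(x)<M-u\le g(\xi)$. This proves (i).

For (ii), let $M_v=\max_{x\ge v}g(x)$. The left side equals

$$
\max(M,M_v+1)=M+\big(1-(M-M_v)\big)_+ .
$$

The event $\xi(g,U)\ge v$ occurs exactly when $U\ge M-M_v$, which gives the claim. ∎

**Proof of Theorem 3.** Define $\Gamma^*_t(f)=\mathbb E\max(f+\gamma_{t:T})$ under $q^{\rm unif}$, with $\Gamma^*_{T+1}(f)=\max f$. Since $\int_0^1a_v\,dv=0$, every learner has expected regret $\Gamma_1^*(0)$ against $q^{\rm unif}$. Hence $V_T\ge\Gamma^*_1(0)$.

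Now consider Thompson sampling with $q^{\rm last}$ in round $t$, and put $f=y_{1:t-1}$. It draws $T-t$ uniform bids, forms

$$
g=f+\gamma_{t:T-1}-\mathrm{id},
$$

and draws the last bid $\xi=\xi(g,U)$. The sampled total reward is $g+\mathbf 1_{[\xi,1]}$, so $x_t=\xi$ by Lemma 11(i).

The sum $\gamma_{t:T-1}$ has the law that $\gamma_{t+1:T}$ has under $q^{\rm unif}$. Lemma 11(ii) therefore gives, for every $v$,

$$
\Gamma^*_{t+1}(f+a_v)=\mathbb E\max g+\mathbb P(x_t\ge v)=\langle a_v,p_t\rangle+\big(\mathbb E\max g+\mathbb Ex_t\big).
$$

The bracketed term does not depend on $v$. Averaging over uniform $v$ shows that it equals $\Gamma_t^*(f)$. Every $y_t\in Y_{\rm AP}$ is a mixture of the $a_v$, so Jensen's inequality gives

$$
\Gamma^*_{t+1}(y_{1:t})\le\Gamma_t^*(y_{1:t-1})+\langle y_t,p_t\rangle .
$$

Summing over $t$ yields $R(p,y)\le\Gamma_1^*(0)$. Thus $V_T=\Gamma_1^*(0)$, and both strategies are optimal.

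It remains to evaluate $\Gamma_1^*(0)=T\,\mathbb ED_T^+$, where $D_T^+=\max_x\big(\frac1T\#\{t:v_t\le x\}-x\big)$. Birnbaum and Pyke (1958) show that

$$
\mathbb ED_T^+=\frac{T!}{2T^{T+1}}\sum_{i=0}^{T-1}\frac{T^i}{i!}.
$$

Substituting $j=T-i$ gives the stated sum. That sum is Ramanujan's function $Q(T)=\sqrt{\pi T/2}-\frac13+o(1)$ (Knuth, 1997, Section 1.2.11.3). ∎

**Proof of Theorem 4.** Let $n=\lfloor T/(80\sigma)^2\rfloor$ and $\delta=1/(2T)$. In the first $T-n$ rounds, the reward is $a_0(x)=1-x$. In round $T-n+j$, for $1\le j\le n$, it is $F_j(x)-x$, where $F_j$ is the distribution function of the uniform law on $[(j-\frac12)\delta,\ j\delta]$.

The fixed bid $n\delta$ always wins, and earns $T-n/2$. We will show that in each round $t=T-n+j$,

$$
\mathbb P\big(x_t\ge(j-\tfrac12)\delta\big)\le\tfrac14. \tag{4}
$$

The learner then earns at most $T-n+n/4$, so its regret is at least $n/4$.

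Fix such a round, and put $m=T-t+1\le n$ and $z=(j-1)\delta$. For $x\ge z$, we have $y_{1:t-1}(x)=(T-m)(1-x)$. If a maximizer of $y_{1:t-1}+\gamma_{t:T}$ is at least $z+\delta/2$, comparing it with $z$ gives

$$
\gamma_{t:T}(z+r)-\gamma_{t:T}(z)\ge(T-m)r \tag{5}
$$

for some $r\in[\delta/2,1-z]$. For $i\ge0$, let $r_i=2^i/(4T)$, and let $E_i$ be the event that (5) holds for some such $r$ in $[r_i,2r_i]$. It suffices to show that $\sum_i\mathbb P(E_i)\le1/4$.

*Case (a).* Write $\bar r=\min(r,1-z)$, and define

$$
\Delta_\tau(r)=\gamma_\tau(z+\bar r)-\gamma_\tau(z)+\sigma\bar r,\qquad N(r)=\sum_{\tau=t}^T\Delta_\tau(r).
$$

Since $\gamma_\tau\in Y^+_{\sigma,\sigma}$, the function $\Delta_\tau$ is nondecreasing and takes values in $[0,3\sigma]$. Since the prior is equalizing, the conditional mean of $\Delta_\tau(r)$ given the past is the constant $\sigma\bar r$. The summands are therefore uncorrelated, and

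$$
\mathbb EN(r)\le\sigma mr,\qquad\operatorname{Var}N(r)\le3\sigma^2mr .
$$

Inequality (5) implies $N(r)\ge(T-m+\sigma m)r\ge Tr$. On $E_i$, monotonicity then gives $N(2r_i)\ge Tr_i$, whereas $\mathbb EN(2r_i)\le Tr_i/2$. By Chebyshev's inequality,

$$
\sum_{i\ge0}\mathbb P(E_i)\le\sum_{i\ge0}\frac{6\sigma^2mr_i}{(Tr_i/2)^2}=\frac{192\sigma^2m}{T}\le\frac14 .
$$

*Case (b).* The Sudakov–Fernique inequality states that, among centered Gaussian processes, smaller increment variances give a smaller expected supremum. Comparing with Brownian motion, we obtain

$$
\mathbb E\sup_{0\le r\le\min(h,1-z)}\big(\gamma_{t:T}(z+r)-\gamma_{t:T}(z)\big)\le\sigma\sqrt{mh}.
$$

This supremum is nonnegative, and $T-m\ge T/2$. By Markov's inequality,

$$
\sum_{i\ge0}\mathbb P(E_i)\le\sum_{i\ge0}\frac{\sigma\sqrt{2mr_i}}{Tr_i/2}=\frac{4\sqrt2}{1-2^{-1/2}}\,\sigma\sqrt{\frac mT}\le20\sigma\sqrt{\frac mT}\le\frac14 .
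$$

This proves (4) in both cases. ∎

## Appendix B. Lower Bounds for Gradient-based Strategies

We first take $d=1$ and use periodic rewards. In this appendix, $|u|$ denotes the distance from $u$ to the nearest integer.

Call $y$ *admissible* if it is Lipschitz and 1-periodic, with $y'\ge-1$ almost everywhere. Then $y-y(1)$ is a continuous member of $Y_{\rm AP}$. Subtracting constants does not change regret. Moreover, $f\mapsto P_t(f-f(1))$ satisfies (2) with potential $\Phi_t(f-f(1))+f(1)$. It therefore suffices to prove the lower bound using admissible rewards.

Fix an integer $b\ge1$. For $s\ge2b$, define the peak

$$
\phi_s(u)=s|u|^2-\begin{cases}s^2|u|^2/(2b),&|u|\le b/s,\\ s|u|-b/2,&|u|>b/s,\end{cases}
$$

and its central region $I_s=\{u:|u|\le b/(2s)\}$. The function $\phi_s$ is periodic and continuously differentiable, with $\phi_s(0)=0$ and $\phi_{2b}\equiv0$. The next lemma describes the rewards that steepen the peak and those that slide it.

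**Lemma 12.** *Let $\delta=1/(2s)$. The functions on the left below are admissible, and*

$$
\phi_{s+1/2}(u)-\phi_s(u)\le-\frac b{16s}\mathbf 1\{u\notin I_s\}, \tag{6}
$$

$$
\phi_s(u-\delta)-\phi_s(u)\le-\delta\phi_s'(u)+\frac1{4s}-\frac1{8b}\mathbf 1\{u\in I_s\}. \tag{7}
$$

*Proof.* We have

$$
\partial_s\phi_s(u)=|u|^2-\min\{s|u|^2/b,\ |u|\}.
$$

This function is 2-Lipschitz in $u$ and vanishes at $u=0$. It is nonincreasing in both $|u|$ and $s$. At $|u|=b/(2s)$, it equals $-\frac b{4s}(1-\frac bs)\le-\frac b{8s}$. Integrating over $[s,s+\frac12]$ gives a 1-Lipschitz function satisfying (6).

Next, almost everywhere,

$$
\phi_s''(u)=2s-\frac{s^2}b\mathbf 1\{|u|\le b/s\}.
$$

The left side of (7) thus has derivative at least $-2s\delta=-1$, and is admissible. By Taylor's formula, it equals

$$
-\delta\phi_s'(u)+\int_0^\delta(\delta-r)\,\phi_s''(u-r)\,dr .
$$

The integral is always at most $s\delta^2=1/(4s)$. If $u\in I_s$, then $|u-r|\le b/s$ throughout, because $\delta\le b/(2s)$. In that case the integral equals $1/(4s)-1/(8b)$. ∎

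**Proof of Theorem 6.** Let $d=1$, $n=\lfloor T/3\rfloor$, and $s_j=2b+j/2$. Draw $v$ uniformly from $[0,1]$, draw $x\sim P_t(\phi_{s_j}(\cdot-v))$, and put $u_{t,j}=x-v$. Define

$$
\pi_j=\frac1n\sum_{t=n+1}^{2n}\mathbb P(u_{t,j}\in I_{s_j}),\qquad0\le j<n .
$$

We use (2) only through the following identity:

$$
\mathbb E\,\phi_{s_j}'(u_{t,j})=0. \tag{8}
$$

To prove it, apply (2) with $f=\phi_{s_j}(\cdot-v)$ and $g=\phi_{s_j}(\cdot-v-h)$, and average over $v$. The potential terms are integrable, since (2) makes $\Phi_t$ 1-Lipschitz in the supremum norm, and they cancel by periodicity. Hence $h\mapsto\mathbb E\phi_{s_j}(u_{t,j}-h)$ is maximized at $h=0$. Differentiating gives (8).

We now distinguish two cases.

*Case 1: $\pi_j\ge1/2$ for some $12b\le j<n$.* Put $s=s_j\ge8b$ and $\delta=1/(2s)$. The adversary draws $v$ uniformly and proceeds as follows.

- In the first $j$ rounds, it uses the steepening rewards (6) to build the cumulative reward $\phi_s(\cdot-v)$.
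- In each round $n+1,\dots,2n$, it uses a sliding reward (7) to move the center of the peak by $\delta$.
- In all other rounds, it plays zero.

The final cumulative reward is a translate of $\phi_s$, so the best action earns at least zero. The learner earns at most zero from steepening rewards. In each sliding round, the current center is uniform modulo one. By (7) and (8), the expected regret is at least

$$
n\Big(\frac{\pi_j}{8b}-\frac1{4s}\Big)\ge\frac n{32b}.
$$

*Case 2: $\pi_j<1/2$ for all $12b\le j<n$.* The adversary draws $v$ uniformly, and independently draws $\tau$ uniformly from $\{1,\dots,2n\}$. In round $\tau+j$, for $0\le j<n$, it plays $(\phi_{s_{j+1}}-\phi_{s_j})(\cdot-v)$. In all other rounds, it plays zero.

The action $v$ earns zero. For each $j$, the time $\tau+j$ takes each value in $\{n+1,\dots,2n\}$ with probability $1/(2n)$. By (6), the expected regret is at least

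$$
\sum_{j=0}^{n-1}\frac b{16s_j}\cdot\frac{1-\pi_j}2\ \ge\ \frac b{32}\sum_{j=12b}^{n-1}\frac1{4b+j}\ \ge\ \frac b{32}\log\frac n{16b}.
$$

Both adversaries are mixtures of fixed sequences. Some fixed sequence therefore has regret at least

$$
\frac1{32}\min\Big\{\frac nb,\ b\log\frac n{16b}\Big\}.
$$

Taking $b=\lceil\sqrt{n/\log n}\,\rceil$ gives $c\sqrt{T\log T}$ for $T\ge C$.

For general $d$, use $d$ consecutive blocks of $T'=\lfloor T/d\rfloor$ rounds, followed by zero rewards. Rewards in block $i$ will depend only on coordinate $i$. Suppose the earlier blocks have been fixed, with total reward $H$. For $f\in C[0,1]$, write $f^{(i)}(x)=f(x_i)$. The $i$th marginal of $P_t(H+f^{(i)})$ satisfies (2) with potential $f\mapsto\Phi_t(H+f^{(i)})$.

We can thus choose block $i$ to have regret at least $c\sqrt{T'\log T'}$. The blocks use different coordinates, so one action is optimal for all of them at once, and their regrets add. This gives the claim. ∎

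## Appendix C. Regret Bounds for One-sided Lipschitz Rewards

The following inequality is due to Ota (2026). We include a proof in the form we need, using the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

**Lemma 13.** *Let $\gamma$ be a centered Gaussian process on a countable set $S$, with canonical metric $\rho$ and $W=\mathbb E\sup\gamma<\infty$. For bounded $f$ and $\varepsilon>0$, let*

$$
A=\{x\in S:f(x)+\gamma(x)\ge\sup(f+\gamma)-\varepsilon\}.
$$

*Then $\mathbb E\operatorname{diam}_\rho(A)^2\le8\varepsilon W$.*

*Proof.* For finite $S'\subset S$, the set $A\cap S'$ lies inside the near-maximizer set of the problem restricted to $S'$. By monotone convergence, we may assume that $S$ is finite. We may also assume $\rho\not\equiv0$.

Let $\gamma'$ be an independent copy of $\gamma$, and put $\gamma_\theta=\gamma\cos\theta+\gamma'\sin\theta$. Its derivative $\dot\gamma_\theta$ satisfies $(\gamma_\theta,\dot\gamma_\theta)\overset d=(\gamma,\gamma')$. Let $A_\theta$ be the near-maximizer set of $f+\gamma_\theta$, and let

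$$
\omega(\theta)=\max_{x,x'\in A_\theta}\big(\dot\gamma_\theta(x)-\dot\gamma_\theta(x')\big).
$$

Conditioning on $\gamma_\theta$ shows that $\mathbb E\,\omega(\theta)^2\ge\mathbb E\operatorname{diam}_\rho(A)^2$.

Fix $\gamma,\gamma'$, and choose $h$ with $h''(\theta)=\max_x\gamma_\theta(x)$. Each function $\ell_x(\theta)=f(x)+\gamma_\theta(x)+h(\theta)$ is convex, and hence so is $\Psi=\max_x\ell_x$. Almost everywhere,

$$
\Psi'(\theta+2\pi)=\Psi'(\theta)+J,\qquad J=\int_0^{2\pi}\max_x\gamma_\theta(x)\,d\theta .
$$

We have $\mathbb EJ=2\pi W$. Also $J=\int_0^\pi(\max\gamma_\theta-\min\gamma_\theta)\,d\theta>0$ almost surely. Define

$$
D(\theta,s)=\Psi(\theta)-s\theta-\min_{\theta'}\big(\Psi(\theta')-s\theta'\big),\qquad K(\theta,s)=|\Psi'(\theta)-s|\,\mathbf 1\{D(\theta,s)\le\varepsilon\}.
$$

The function $D$ is nonnegative and convex in each variable. We integrate $K$ in two ways.

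For fixed $s$, the integral of $K$ over $\theta$ is the total variation of a convex function on an interval where it lies in $[0,\varepsilon]$. It is therefore at most $2\varepsilon$.

For fixed $\theta$ and $x\in A_\theta$, the tangent to $\ell_x$ at $\theta$ lies below $\Psi$, which gives $D(\theta,\ell_x'(\theta))\le\varepsilon$. The interval $\{s:D(\theta,s)\le\varepsilon\}$ thus has length at least $\omega(\theta)$. The integral of $K$ over $s$ is therefore at least $\omega(\theta)^2/4$.

Finally, $K$ is invariant under $(\theta,s)\mapsto(\theta+2\pi,s+J)$. The strips $\{0\le\theta<2\pi\}$ and $\{0\le s<J\}$ are both fundamental domains for this translation, so $K$ has the same integral over each. Hence

$$
\frac14\int_0^{2\pi}\omega(\theta)^2\,d\theta\le2\varepsilon J .
$$

Taking expectations completes the proof. ∎

**Proof of Proposition 8.** Every point of the cube can be approached from above by rational points, so $\sup_Xy_{1:T}=\sup_{X_0}y_{1:T}$. Let $\Gamma^*_t(f)=\mathbb E\sup_{X_0}(f+\gamma_{t:T})$. Jensen's inequality gives $\Gamma^*_{t+1}\le\Gamma_t^*$.

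Fix a round $t$, and let $h$ be the $\ell_\infty$-diameter of $A_t$. Every $x\in A_t$ satisfies $x\le x_t$ and $\|x_t-x\|_2\le\sqrt d\,h$. By (3),

$$
y_t(x)-y_t(x_t)\le\beta\min\{2,Lh\}\le\beta\operatorname{diam}_\rho(A_t)^2 .
$$

For $x\in X_0\setminus A_t$, we instead have $G(x)+y_t(x)\le\sup G-\beta\le\sup G+y_t(x_t)$. Together these give

$$
\sup(G+y_t)\le\sup G+y_t(x_t)+\beta\operatorname{diam}_\rho(A_t)^2 .
$$

Put $m=T-t+1$. Since $\gamma_{t:T}\overset d=6\beta\sqrt m\,\gamma$, Lemma 13 applies with $\varepsilon=1/(3\sqrt m)$. We obtain

$$
\Gamma^*_{t+1}(y_{1:t})\le\Gamma^*_t(y_{1:t})\le\Gamma^*_t(y_{1:t-1})+\langle y_t,p_t\rangle+\frac{8\beta W}{3\sqrt m}.
$$

Summing over $t$ and using $\Gamma_1^*(0)=6\beta W\sqrt T$ gives $R(p,y)\le(6+\frac{16}3)\beta W\sqrt T$. ∎

**Proof of Corollary 9.** Brownian motion satisfies (3) with $L=1$, and has $W=\sqrt{2/\pi}$. Proposition 8 gives the upper bound.

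For the lower bound, we embed the all-pay game. Let $\iota(x)=\min(2x,1)$ and $\eta(x)=\frac13\min(1,2-2x)$. For continuous $y\in Y_{\rm AP}$, set

$$
\tilde y=\eta+\tfrac19\,y\circ\iota .
$$

For $x<x'\le\frac12$, we have $\tilde y(x)\ge\frac29$, and hence

$$
\tilde y(x')\ge\tilde y(x)-\tfrac29(x'-x)\ge\tilde y(x)\,\frac{1-x'}{1-x}.
$$

Since $y(1)=0$, we also have $\tilde y(x)=\frac23(1-x)$ for $x\ge\frac12$. Thus $\tilde y(x)/(1-x)$ is nondecreasing on $[0,1)$ with values in $[0,\frac23]$, and $\tilde y\in Y_{\rm FP}$.

Feed the rewards $\tilde y_t$ to a gradient-based strategy, and map its actions through $\iota$. The resulting all-pay strategy is gradient-based, with potential $f\mapsto9\,\Phi_t\big((t-1)\eta+\frac19f\circ\iota\big)$. The function $\eta$ is maximal on $[0,\frac12]$, which $\iota$ maps onto $[0,1]$. The original regret is therefore at least one ninth of the all-pay regret, and Theorem 6 applies. ∎

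**Proof of Theorem 10.** We use the standard fact that the expected maximum of $N\ge2$ independent standard Gaussians lies between $c\sqrt{\log N}$ and $\sqrt{2\log N}$.

*Upper bound.* Let $M=\lceil1+L\rceil$. For $j\ge0$, partition the cube into subcubes of side $2^{-j}/M$, and let $Q_j(x)$ be the one containing $x$. With independent standard Gaussians $Z_{j,Q}$, define

$$
\gamma(x)=\sum_{j\ge0}\alpha_jZ_{j,Q_j(x)},\qquad\alpha_j^2=2^{-j}\min(1,L).
$$

To check (3), let $h=\|x-x'\|_\infty>0$, and take the least $j$ with $h>2^{-j}/M$. The two points lie in different cells at level $j$, so $\rho(x,x')^2\ge2\alpha_j^2$. If $j=0$, this is at least $\min(2,Lh)$ because $h\le1$. If $j\ge1$, then $Lh\le2^{1-j}L/M\le2\alpha_j^2$. Thus (3) holds. Moreover,

$$
W\le\sum_{j\ge0}\alpha_j\sqrt{2d\log(2^jM)}\le C\sqrt{d\min(1,L)\log M}\le C\sqrt{2d\log(1+L)} .
$$

Proposition 8 gives the upper bound.

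*Lower bound.* Suppose a random reward $y\in Y^+_{\beta,\lambda}$ has $\mathbb Ey(x)\le\mu$ everywhere, with equality on a finite set $S$. Against IID copies of $y$, every learner earns at most $T\mu$ in expectation. The central limit theorem and uniform integrability give

$$
\liminf_{T\to\infty}\frac{V_T}{\sqrt T}\ge\mathbb E\max_{s\in S}Z_s, \tag{9}
$$

where $Z$ is centered Gaussian with the covariance of $(y(s))_{s\in S}$. We construct $y$ in three cases.

First let $L\ge20$. Take a maximal subset $S$ of the cube with pairwise distances at least $2\beta/\lambda$. Balls of this radius around $S$ cover the cube. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$, so $|S|\ge(L/9)^d$. With independent uniform signs $\epsilon_s$, put

$$
y(x)=\sum_{s\in S}\epsilon_s\,(\beta-\lambda\|x-s\|_2)_+ .
$$

The bumps have disjoint interiors, so $y$ is centered, $\beta$-bounded and $\lambda$-Lipschitz. The right side of (9) is at least $c\beta\sqrt{d\log(1+L)}$.

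Next let $L<20$ and $d\ge2$. Put $\varepsilon=L/40$ and $k=\lfloor d/2\rfloor$. The Gilbert–Varshamov argument gives a set $\mathcal C\subset\{0,1\}^k$ with $|\mathcal C|\ge e^{k/8}$ and pairwise Hamming distances greater than $k/4$. Let $S$ consist of the points $(w,\mathbf 1-w)$ for $w\in\mathcal C$, padded with a zero if $d$ is odd.

For distinct $s,s'\in S$, there are more than $k/4\ge d/12$ coordinates where $s'$ is one and $s$ is zero. Hence no two points of $S$ are comparable. Also, any $x$ lying above both $s$ and $s'$ has $\|x-s\|_2\ge\sqrt d/4$.

Form $S'$ by deleting each point of $S$ independently with probability $\varepsilon$, and put

$$
y(x)=\max\Big\{-\beta,\ \max_{s\in S',\,s\le x}\big(-\lambda\|x-s\|_2\big)\Big\},
$$

where an empty maximum is $-\infty$. This function is upper semicontinuous, and belongs to $Y^+_{\beta,\lambda}$ by the triangle inequality.

If $x$ lies above at most one point of $S$, then $\mathbb Ey(x)\le-\varepsilon\beta$. If it lies above two or more, then $y(x)\le-\beta\min(1,L/4)\le-\varepsilon\beta$. On $S$, the values of $y$ are independent, with mean $-\varepsilon\beta$ and variance $\beta^2\varepsilon(1-\varepsilon)$. The right side of (9) is therefore at least $c\beta\sqrt{Ld}\ge c\beta\sqrt{d\log(1+L)}$.

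Finally, let $L<20$ and $d=1$. With $\varepsilon=L/40$ and $B\sim\mathrm{Bernoulli}(\varepsilon)$, put

$$
y(x)=\beta\big(1-B\,\mathbf 1\{x<1\}-\varepsilon x\big).
$$

This function belongs to $Y^+_{\beta,\lambda}$. Its mean is at most $\beta(1-\varepsilon)$, with equality on $S=\{0,1\}$. The right side of (9) equals $\beta\sqrt{\varepsilon(1-\varepsilon)/(2\pi)}\ge c\beta\sqrt{\log(1+L)}$, which completes the proof. ∎
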